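# A Short Proof of the Individual Welfare Guarantee for Autobidders with Machine-learned Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Golrezaei, Jaillet, Liang and Mirrokni showed that reserve prices set from machine-learned advice protect each individual advertiser in parallel VCG position auctions. Suppose the reserves are $\beta$-approximate and nobody spends more than the value she acquires. Then an advertiser who bids $\alpha>1$ times her values falls short of her efficient welfare by at most $\frac{1-\beta}{\alpha-1}$ times her competitors' efficient welfare. We give a short, self-contained proof of this theorem. It matches each winner with the efficient winner whose place she takes, and adds up two one-line bounds on her surplus. Changing one of these lines gives a stronger form of their guarantee for generalized second price (GSP) and generalized first price (GFP) auctions.

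## 1. Introduction

An autobidder buys ad impressions in many auctions under a single return-on-ad-spend (ROAS) constraint, which caps her total payment by her total acquired value. She can therefore use the surplus from cheap auctions to outbid a higher-valued rival elsewhere. A platform that can predict values may limit this surplus by using its predictions as personalized reserve prices.

The main theorem of Deng et al. (2024a, Theorem 4.1) quantifies how well such reserves protect one advertiser. Its proof covers the auctions in which she loses welfare by sets indexed by competitors. It then studies each competitor's ROAS constraint separately, splitting payments over three ranges of slots. This bounds the loss by the competitors' *realized* welfare, and a further argument converts that bound into one in terms of their *efficient* welfare. The final statement is much simpler than its derivation, which raises the following question:

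> *Can the individual welfare guarantee be read off directly from the surplus of the advertiser's competitors?*

Our contributions are as follows.

**A matching proof for VCG.** After setting up the model in Section 2, we explain the idea for a single slot in Section 3. In Section 4 we prove the full theorem, for any number of bidders, auctions and slots, and for arbitrary feasible competing bids. The proof relies on no earlier result.

**A stronger guarantee for GSP and GFP.** In Section 5 we apply the same argument to GSP and GFP with $\Delta$-separated values. It replaces the denominator $\beta-\frac{\Delta}{2\Delta-1}$ of Deng et al. (2024a, Theorem 6.2) by the larger quantity $\beta-\frac1\Delta$.

### 1.1. Related Works

**Individual welfare.** The theorem and its tightness are due to Deng et al. (2024a), as is the insight that reserves protect a bidder by limiting the surplus that pays for overbidding. Theirs is the only earlier proof we know of. Our statement numbers and comparisons refer to the arXiv version of their paper.

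**Autobidding and total welfare.** Aggarwal et al. (2019) and Deng et al. (2021) bound total welfare with autobidders, and Balseiro et al. (2021) show that approximate reserves improve it. Later work on such reserves treats first-price auctions (Deng et al. 2024b, Colini-Baldeschi et al. 2025) and computational hardness (Anagnostides et al. 2026). These results concern aggregate objectives.

**Decomposing position auctions.** It is standard to view a position auction as a weighted sum of multi-unit auctions; see e.g. Hartline et al. (2023, Lemma 29). The argument closest to ours is the proof of Lemma 3.1 of Balseiro et al. (2021). It compares the actual and efficient holders of the top $\ell$ slots, and bounds revenue by reserves where they agree and by displaced bids where they differ. Dütting et al. (2026) use a related comparison. We borrow this decomposition and comparison. What we add is the accounting: we leave out one bidder's surplus and charge each remaining winner's surplus to the value of a matched efficient winner.

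## 2. Preliminaries

### 2.1. Position auctions with personalized reserves

There are $N$ bidders and $M$ auctions. Auction $j$ has $L_j$ slots with click-through rates (CTRs) $\mu_j(1)\ge\dots\ge\mu_j(L_j)\ge0$, and we set $\mu_j(\ell)=0$ for $\ell>L_j$. In auction $j$, bidder $k$ has value per click $v_{k,j}\ge0$, faces reserve $r_{k,j}$, and bids $b_{k,j}\ge 0$.

A bid is *cleared* if $b_{k,j}\ge r_{k,j}$. Cleared bidders receive slots in decreasing order of bid, with ties broken arbitrarily. Let $\ell_{k,j}$ be the rank of bidder $k$, with $\ell_{k,j}=\infty$ if she is not cleared. Let $\hat b_{\ell,j}$ be the $\ell$th highest cleared bid, or $0$ if there is none. The VCG payment is

$$
p_{k,j}=\sum_{\ell=\ell_{k,j}}^{L_j}\big(\mu_j(\ell)-\mu_j(\ell+1)\big)\max\{\hat b_{\ell+1,j},\,r_{k,j}\},\tag{1}
$$

where an empty sum is zero. This is the usual truthful payment, and it is the rule on which Deng et al. (2024a, Example B.1) base their proof. Appendix A discusses their conventions.

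**Definition 2.1 (Approximate reserves).** For $\beta\in(0,1)$, the reserves are *$\beta$-approximate* if $\beta v_{k,j}\le r_{k,j}\le v_{k,j}$ for all $k$ and $j$.

### 2.2. Feasible bids and the efficient outcome

Bidder $k$'s welfare and total payment are

$$
W_k=\sum_j\mu_j(\ell_{k,j})\,v_{k,j},\qquad P_k=\sum_j p_{k,j}.
$$

**Definition 2.2 (Feasible bid profiles).** A bid profile is *feasible* if the ROAS constraint $P_k\le W_k$ holds for every bidder $k$.

The *efficient outcome* ranks all bidders in each auction by value, with ties broken in any fixed way. Writing $\ell^*_{k,j}$ for these ranks, let

$$
\mathrm{OPT}_k=\sum_j\mu_j(\ell^*_{k,j})\,v_{k,j},\qquad \mathrm{OPT}_{-i}=\sum_{k\ne i}\mathrm{OPT}_k .
$$

## 3. Motivating example: a single slot

Consider one slot with CTR $1$, and let bidder $i$ bid $\alpha_i v_i$ with $\alpha_i>1$. Suppose that a competitor $k$ wins, and let $k^*$ be the efficient winner, so that $v_k\le v_{k^*}$.

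If $k^*\ne i$, the reserve limits the winner's surplus (value minus payment) to $(1-\beta)v_{k^*}$. If $k^*=i$, the winner pays at least $\alpha_iv_i$ for something worth at most $v_i$ to her, so her surplus is at most $-(\alpha_i-1)v_i$.

**Key takeaway.** The competitors earn at most $1-\beta$ per unit of their own efficient welfare, and they give up at least $\alpha_i-1$ per unit of welfare taken from $i$. Feasibility says that the balance over all auctions is nonnegative. With several slots, we only need to decide who has taken whose place.

## 4. The individual welfare guarantee for VCG

**Theorem 4.1 (Deng et al. 2024a).** *Let all auctions be VCG auctions with $\beta$-approximate reserves. Suppose bidder $i$ has $\mathrm{OPT}_i>0$ and bids $b_{i,j}=\alpha_iv_{i,j}$ in every auction $j$, where $\alpha_i>1$. Then, for all competing bids that make the profile feasible,*

$$
\frac{W_i}{\mathrm{OPT}_i}\ \ge\ 1-\frac{1-\beta}{\alpha_i-1}\cdot\frac{\mathrm{OPT}_{-i}}{\mathrm{OPT}_i}.
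$$

### 4.1. Proof of Theorem 4.1

Fix an auction $j$ and a number $\ell\in\{1,\dots,L_j\}$, and drop the index $j$. Let $S$ be the set of bidders who hold the top $\ell$ slots, and let $S^*$ be the corresponding set in the efficient outcome. For $k\in S$, put $u_k=v_k-\max\{\hat b_{\ell+1},r_k\}$. We claim that

$$
\sum_{k\in S\setminus\{i\}}u_k\ \le\ (1-\beta)\sum_{k\in S^*\setminus\{i\}}v_k\ -\ (\alpha_i-1)\,v_i\,\mathbb I\{i\in S^*\setminus S\}.\tag{2}
$$

To deduce the theorem, multiply (2) by the weight $\mu_j(\ell)-\mu_j(\ell+1)\ge0$ and sum over $\ell$ and $j$. A bidder lies in $S$ (or $S^*$) exactly when $\ell$ is at least her actual (or efficient) rank, so her weights telescope to the CTR at that rank. Using feasibility, the payment rule (1), and $\mathbb I\{i\in S^*\setminus S\}\ge\mathbb I\{i\in S^*\}-\mathbb I\{i\in S\}$, we get

$$
0\ \le\ \sum_{k\ne i}(W_k-P_k)\ \le\ (1-\beta)\,\mathrm{OPT}_{-i}-(\alpha_i-1)(\mathrm{OPT}_i-W_i).\tag{3}
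$$

Dividing by $(\alpha_i-1)\mathrm{OPT}_i$ gives the stated bound.

It remains to prove (2). Since $|S|\le|S^*|$, there is an injection $\sigma:S\to S^*$ that fixes every member of $S\cap S^*$. It satisfies $v_k\le v_{\sigma(k)}$, because $S^*$ holds the highest values. Consider any $k\in S\setminus\{i\}$.

- **(a)** If $\sigma(k)\ne i$, then $u_k\le v_k-r_k\le(1-\beta)v_k\le(1-\beta)v_{\sigma(k)}$.
- **(b)** If $\sigma(k)=i$, then $i\in S^*\setminus S$. As $i$ is cleared, $\hat b_{\ell+1}\ge\alpha_iv_i$, so $u_k\le v_k-\alpha_iv_i\le-(\alpha_i-1)v_i$.

Case (b) does occur whenever $i\in S^*\setminus S$: a cleared bidder is then left out of $S$, so $|S|=\ell$ and $\sigma$ is onto. Since $\sigma$ is injective, adding the bounds over $k$ gives (2). $\qquad\blacksquare$

### 4.2. Applicability of the proof

**Remark 4.1 (Weaker hypotheses).** The proof needs only $b_{i,j}\ge\alpha_iv_{i,j}$ and the *sum* of the competitors' ROAS constraints. The second inequality in (3) holds for all competing bids, feasible or not. Taking expectations therefore extends the theorem to random bids and random tie-breaking, with welfare and ROAS constraints in expectation.

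**Remark 4.2 (Lazy reserves).** Section 2 describes eager reserves. With lazy reserves, all bids are ranked and enter $\hat b$, and a bidder who fails to clear leaves her slot empty and pays nothing. In that case, let $S$ be the $\ell$ top-ranked bidders and put $u_k=0$ for those who fail to clear. The conclusion of (a) is trivial for such bidders. The bidder in (b) always clears, because $b_k\ge b_i\ge v_i\ge v_k\ge r_k$. So the theorem holds for lazy reserves too.

## 5. Extensions: a stronger guarantee for GSP and GFP

GSP and GFP allocate slots as in Section 2.1. They charge a cleared bidder $\mu_j(\ell_{k,j})\max\{\hat b_{\ell_{k,j}+1,j},r_{k,j}\}$ and $\mu_j(\ell_{k,j})\,b_{k,j}$, respectively. In these formats a bidder may bid below her value, and her protection then comes from a gap between values.

**Definition 5.1 (Separation).** For $\Delta\ge1$, bidder $i$ is *$\Delta$-separated* if $v_{k,j}\le v_{i,j}/\Delta$ whenever $\ell^*_{k,j}>\ell^*_{i,j}$.

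Every bidder is $1$-separated. For $\Delta>1$, the condition follows from the $\Delta$-separation of Deng et al. (2024a) provided no competitor ties with $i$ at a positive value. Their proof likewise takes every displacing competitor to have a strictly smaller value.

**Theorem 5.1.** *Let each auction be a VCG, GSP or GFP auction with $\beta$-approximate reserves. Suppose bidder $i$ is $\Delta$-separated, has $\mathrm{OPT}_i>0$, and bids $b_{i,j}\ge\max\{\alpha v_{i,j},r_{i,j}\}$ in every auction, where $\alpha>1/\Delta$. If the bid profile is feasible, then*

$$
\frac{W_i}{\mathrm{OPT}_i}\ \ge\ 1-\frac{1-\beta}{\alpha-1/\Delta}\cdot\frac{\mathrm{OPT}_{-i}}{\mathrm{OPT}_i}.
$$

*When $\alpha\ge\beta$, the coefficient $\frac{1-\beta}{\alpha-1/\Delta}$ is the smallest possible under these hypotheses, in each of the three formats.*

The proof is in Appendix B. If $\beta>1/\Delta$, any bidder who clears her reserves meets the bidding hypothesis with $\alpha=\beta$. This covers the undominated bids considered by Deng et al. (2024a, Theorem 6.2): in GSP or GFP with $\beta$-approximate reserves strictly below values, undominated bids satisfy $b_{k,j}\ge r_{k,j}$ for all $k,j$ (Balseiro et al. 2021, Lemmas 4.7 and 4.9).

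The earlier guarantee has denominator $\beta-\frac{\Delta}{2\Delta-1}$ and requires it to be positive. For $\Delta>1$,

$$
\frac{\Delta}{2\Delta-1}-\frac1\Delta=\frac{(\Delta-1)^2}{\Delta(2\Delta-1)}>0,
$$

so Theorem 5.1 gives a smaller coefficient on a wider range of $\beta$. For instance, at $\Delta=2$ and $\beta=\frac34$ the coefficient drops from $3$ to $1$.

## Appendix A. Additional material for Section 2

This appendix relates our model to the conventions of Deng et al. (2024a). Our proofs do not depend on it.

**Reserves and zero bids.** They require $r_{k,j}<v_{k,j}$, which is a special case of Definition 2.1. They also give no slot to a zero bid. A zero bid clears only when the value is zero, so this convention changes nobody's welfare or payment.

**The payment rule.** Their Example B.1 applies the reserve inside each term, as (1) does. Their generic Definition 2.3 instead charges the larger of the reserve-free payment and $\mu_j(\ell_{k,j})r_{k,j}$. The two rules agree for one slot. With several slots the theorem must be read with the first rule, since it is false under the second.

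To see this, take one auction with two bidders and

$$
\mu=(1,\tfrac12),\qquad v=(1,\tfrac45),\qquad \beta=\tfrac34,\qquad r=\beta v,\qquad b=(\tfrac32,2),
$$

so that $\alpha_1=\frac32$. Under the second rule, bidder 2 pays $\frac34\le\frac45$ and bidder 1 pays $\frac38\le\frac12$, so the profile is feasible. Yet $W_1/\mathrm{OPT}_1=\frac12$, while the bound equals $\frac45$. Under (1), bidder 2 pays $\frac{21}{20}$ and the profile is infeasible.

**Unsold slots.** Their Example B.1 ends the sum at the last occupied slot. This agrees with (1) once unsold slots are given CTR zero. Their proof requires this reading, since it sums up to $L_j$ and uses that each winner pays at least her reserve per click. Without it, adding a third slot of CTR $\frac12$ to the instance above gives the same violation.

**A step that our proof avoids.** When bounding a displacing competitor's payment, the earlier proof prices the terms from bidder $i$'s slot downward at $\beta v_{i,j}$, although the competitor's own reserve may be smaller. In the two-slot instance above, this gives the lower bound $\frac98$ for a payment of $\frac{21}{20}$. Giving bidder 2 an uncontested auction of value $1$ and reserve $\frac34$ makes the profile feasible and changes neither number. That intermediate inequality therefore needs a correction, but Section 4.1 shows that the theorem is unaffected.

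## Appendix B. Proof of Theorem 5.1

**The guarantee.** The quantity $\max\{\hat b_{\ell+1,j},r_{k,j}\}$ is nonincreasing in $\ell$, and for a cleared bidder it is at most $b_{k,j}$ at $\ell=\ell_{k,j}$. Hence the VCG payment (1) is at most the GSP payment, which is at most the GFP payment. The three formats allocate identically, so a feasible profile stays feasible, with the same welfare, when every payment is replaced by (1). We may thus assume that all auctions are VCG.

Now follow Section 4.1, noting that $i$ is cleared by hypothesis. In case (b) we have $\sigma(k)=i\ne k$, so $k\notin S^*$ while $i\in S^*$. Separation gives $v_k\le v_i/\Delta$, and therefore

$$
u_k\le v_k-\alpha v_i\le-(\alpha-1/\Delta)\,v_i .
$$

Nothing else changes. So (2) and (3) hold with $\alpha-1/\Delta$ in place of $\alpha_i-1$, which proves the bound.

**Tightness.** We adapt the VCG tightness example of Deng et al. (2024a). Let $\alpha\ge\beta$ and $\epsilon>0$, and put $\gamma=\frac{\alpha+\epsilon-1/\Delta}{1-\beta}$. Take two single-slot auctions with CTR $1$, reserves $r=\beta v$, and the following values and bids.

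| | Value in auction 1 | Value in auction 2 | Bid in auction 1 | Bid in auction 2 |
|---|---|---|---|---|
| Bidder 1 | $1$ | $0$ | $\alpha$ | $0$ |
| Bidder 2 | $1/\Delta$ | $\gamma$ | $\alpha+\epsilon$ | $\beta\gamma$ |

If $\Delta=1$, break the tie in the efficient outcome in favor of bidder 1. Bidder 1 satisfies the hypotheses of the theorem, and bidder 2 wins both auctions. In each format bidder 2 pays at most $\alpha+\epsilon+\beta\gamma=1/\Delta+\gamma=W_2$, so the profile is feasible.

Here $W_1=0$, $\mathrm{OPT}_1=1$ and $\mathrm{OPT}_{-1}=\gamma$. Any valid coefficient is therefore at least $1/\gamma$, which tends to $\frac{1-\beta}{\alpha-1/\Delta}$ as $\epsilon\to0$. $\qquad\blacksquare$

This example shows tightness over the bids allowed by Theorem 5.1. We do not claim tightness over the smaller class of undominated bids.
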